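\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\np}[1]{\|#1\|_{p(\cdot)}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bl}{\boldsymbol{\ell}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{maincor}[main]{Corollary}
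\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A trichotomy for universal approximation]{A Trichotomy for Universal Approximation\\ in Variable Lebesgue Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what a sigmoidal neural network needs in order to approximate every bounded function in a variable Lebesgue space containing $L^\infty$. Exponent functions fall into three types, defined through the integrability of $\lambda^{p(\cdot)}$. A continuous activation function can be universal exactly for the first type, and one with finitely many discontinuities exactly for the first two. The types also govern the depth, among activation functions with one-sided limits. In dimension $d\ge2$ and on unbounded intervals, the least number of hidden layers is one for the first type and three for the second, and it is never two. For radial exponents of the third type in dimension $d\geq 2$ it is four. In particular, four hidden layers are necessary and sufficient for density in $L^\infty(\R^d)$, $d\ge2$.
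\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The classical universal approximation theorems concern separable spaces, and in those spaces the design of the network hardly matters. One hidden layer and almost any activation function suffice to approximate continuous functions on compact sets \cite{Cyb89,HSW89,LLPS93}. Non-compact domains have been treated more recently, in $L^p$ norms \cite{WQ19,NWNG26} and in weighted norms \cite{NS24}. For the uniform norm on $\R^d$, van Nuland \cite{vN24} identified the closure of deep networks with a continuous sigmoidal activation function. It is the same for every depth from two onwards, and it is far smaller than the space of bounded continuous functions.

Capel and Oc\'ariz \cite{CO20} brought the question to variable Lebesgue spaces $\Lp$. For a bounded exponent they proved that shallow networks, truncated to compact sets, are dense; see \cite{INST25} for further results in that case. For an unbounded exponent the space is not separable, and it may contain all bounded functions \cite{ACCO19}. In this situation, on a half-line and with a locally bounded exponent, they showed that shallow sigmoidal networks approximate only those functions which converge at infinity in a quotient norm. They pointed to non-separability as the obstruction to universality.

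Non-separability alone does not decide the matter. For $p(x)=1+|x|$ on $\R^2$, the neurons $\tanh(w\cdot x)$ with $|w|=1$ are at mutual distance at least $1$, so the networks themselves form a non-separable set. We therefore consider the \textbf{problem of determining, from the exponent, which activation functions and how many layers are needed to approximate every bounded function}. We classify all exponents by the discontinuities that they require of the activation function. We then find the least depth for all locally bounded exponents, on unbounded intervals and in dimension $d\geq2$, and for all radial exponents in dimension $d\ge2$.

Special activation functions are known to give networks unusual power. Those of \cite{MP99,Yar21,SYZ21} approximate every continuous function on a cube with a fixed number of neurons. Laczkovich and Ruzsa \cite{LR00} approximate every continuous function uniformly on $\R$ by formulas built from elementary functions, division included. Ismailov \cite{Ism20} represents arbitrary functions with two layers, whose outer functions depend on the target and have no regularity. Our constructions draw on the same circle of ideas: spreading out digits, as in Sprecher's version \cite{Spr96} of Kolmogorov's theorem \cite{Kol57}; storing tables in real weights \cite{BMM98}; and the universal and complete sets of descriptive set theory \cite{Kec95}. What we need from them is that they fit into the least possible number of layers.

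The main contribution is the set of matching lower bounds, which hold for all activation functions in our class. For two hidden layers we count sign patterns, as Maiorov \cite{Mai99} did for ridge functions; on the half-line we combine this with Baire category and the amenability of the affine group. For three hidden layers we show that the spherical means of a network are limits of differences of semicontinuous functions. This uses the dual functions of additive combinatorics \cite{Gow01,HK05}. The derivation that defines our types is a measure-theoretic relative of the oscillation indices in \cite{HOR91}.

Section \ref{sec:main} states the results, and Section \ref{sec:prelim} collects the tools. Section \ref{sec:UA} contains the constructions and obstructions, none of which involves an exponent. Section \ref{sec:var} applies them to the three types of exponents.

\section{Main results}\label{sec:main}

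Let $\cR$ be the class of functions $\sigma:\R\to\R$ with finite one-sided limits at every point and finite limits at $\pm\infty$. It contains all bounded monotone functions and all continuous sigmoidal functions. Let $H^0_\sigma$ be the space of affine functions on $\R^d$. The \emph{networks with $L$ hidden layers} form the space
\[
H^L_\sigma:=\spn\big(\{1\}\cup\{\sigma\circ u: u\in H^{L-1}_\sigma\}\big).
\]
We write $H^L_\cR$ for the larger space in which each neuron may use its own function from $\cR$.

Throughout, $\Omega\subseteq\R^d$ is open and nonempty, and $p:\Omega\to[1,\infty)$ is measurable. The space $\Lp(\Omega)$ has the norm
\[
\np{f}:=\inf\Big\{t>0:\int_\Omega\big(|f(x)|/t\big)^{p(x)}\,dx\le1\Big\}.
\]
As in the main theorem of \cite{CO20}, \emph{we always assume that $L^\infty(\Omega)\subset\Lp(\Omega)$}. Our networks are bounded for $L\ge1$, so the most that they can achieve is the following.

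\begin{center}
\fbox{For all $f\in L^\infty(\Omega)$ and $\varepsilon>0$, some $g\in H^L_\sigma$ satisfies $\np{f-g}<\varepsilon$.}
\end{center}

When this holds we call $\sigma$ \emph{universal at depth $L$}. We call it \emph{universal} if the same holds with $L\geq1$ allowed to depend on $f$ and $\varepsilon$. We denote by $\dep(p)$ the least $L\geq 1$ at which some $\sigma\in\cR$ is universal.

\begin{defi}\label{def:types}
For $\lambda\ge1$ let $\mu_\lambda(E):=\int_{E\cap\Omega}\lambda^{p(x)}\,dx$. Define relatively closed subsets of $\Omega$ by
\[
S^\lambda_0:=\Omega,\qquad S^\lambda_{n+1}:=\big\{x\in S^\lambda_n:\ \mu_\lambda(S^\lambda_n\cap B(x,r))=\infty\ \text{ for all } r>0\big\}.
\]
The exponent $p$ is of
\begin{itemize}
\item \emph{type I} if $\mu_\lambda(\Omega)<\infty$ for every $\lambda$;
\item \emph{type II} if it is not of type I, and for every $\lambda$ some $S^\lambda_n$ is empty;
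\item \emph{type III} if for some $\lambda$ no $S^\lambda_n$ is empty.
\end{itemize}
\end{defi}

Every exponent has exactly one type.

\begin{ex}\label{ex:types}
On the unit ball, $1+\log(1+\log(1/|x|))$ is of type I and $1+\log(1/|x|)$ is of type II. If $|\Omega|=\infty$, every exponent bounded on compact subsets of $\Omega$ is of type II. This covers all the exponents in the main theorem of \cite{CO20}. If $(r_k)$ enumerates the positive rationals, then
\[
p(x)=1+|x|+\sum_k2^{-k}\big||x|-r_k\big|^{-1/2}
\]
is finite almost everywhere, and $2^{p}$ is not integrable on any ball. It is of type III on every $\Omega$.
\end{ex}

The first theorem describes the activation functions that an exponent admits.

\begin{main}\label{thm:A}
Let $d\ge1$.
\begin{enumerate}
\item Some continuous $\sigma\in\cR$ is universal if, and only if, $p$ is of type I.
\item Some $\sigma\in\cR$ with finitely many discontinuities is universal if, and only if, $p$ is of type I or II. One discontinuity is then enough.
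\item One increasing function $\sigma_*\in\cR$, given in \eqref{eq:sigma}, is universal for every $p$.
\end{enumerate}
\end{main}

The second theorem gives the depth.

\begin{main}\label{thm:B}
Suppose that $d\ge2$, or that $\Omega\subseteq\R$ is an unbounded interval.
\begin{enumerate}
\item If $p$ is of type I, then $\dep(p)=1$.
\item If $p$ is of type II, then $\dep(p)=3$.
\item If $p$ is of type III, then $\dep(p)\in\{3,4\}$. If moreover $d\geq2$ and $p$ is radial, then $\dep(p)=4$.
\end{enumerate}
The upper bounds $1$, $3$ and $4$ are all attained by $\sigma_*$. For $d\ge2$ the lower bounds hold for $H^L_\cR$, that is, even if the activation function of each neuron is chosen after the target.
\end{main}

Here $p$ is called radial if both $\Omega$ and $p$ are invariant under rotations. We do not decide between $3$ and $4$ for general exponents of type III.

The necessity of a fourth layer comes from an exact description of what three layers can do for radial functions. Let $\cO$ be the linear span of the indicator functions of open subsets of $\R^d$.

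\begin{main}\label{thm:C}
Let $d\ge2$, and let $p$ and $f\in\Lp(\Omega)$ be radial. Then, in $\Lp(\Omega)$,
\[
\dist(f,H^3_\cR)=\dist(f,H^3_{\sigma_*})=\dist(f,\cO).
\]
\end{main}

These results also settle the depth for the two classical non-separable spaces.

\begin{maincor}\label{cor:D}
The least $L$ such that, for some $\sigma\in\cR$, the space $H^L_\sigma$ approximates
\begin{enumerate}
\item every bounded continuous function uniformly on $\R^d$ is $L=3$, for all $d\ge1$;
\item every function in $L^\infty(\Omega)$ in the norm of that space is $L=4$, for all $d\ge2$.
\end{enumerate}
\end{maincor}

\section{Preliminaries}\label{sec:prelim}

A \emph{sign function} is a measurable function with values $\pm1$ almost everywhere. A set is \emph{constructible} if it is a finite Boolean combination of open sets. A ball is \emph{rational} if its center and radius are.

\subsection{Neural networks}

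Each $\sigma\in\cR$ is bounded and has countably many discontinuities. It is a uniform limit of \emph{step functions}, meaning linear combinations of $1$ and of the functions $\id_{(t,\infty)}$ and $\id_{(-\infty,t)}$. Since truncations of the identity belong to $\cR$, we have $H^L_\cR\subset H^{L+1}_\cR$ for $L\ge1$.

A \emph{ridge sum} with directions $w_1,\dots,w_N\in\R^d\setminus\{0\}$, $N\ge1$, is a function $\sum_{j=1}^N\phi_j(w_j\cdot x)$ with Borel profiles $\phi_j$. Every element of $H^1_\cR$ is a ridge sum, and it is continuous at every point outside a countable union of hyperplanes.

\begin{lemma}\label{lem:finite}
If $\sigma$ has finitely many discontinuities and $g\in H^L_\sigma$, then $\{g>0\}$ is constructible.
\end{lemma}

\begin{proof}
It suffices to partition $\R^d$ into finitely many constructible sets on each of which $g$ is continuous. This property holds for affine functions and passes to linear combinations. Suppose that $u$ is continuous on a constructible set $C$. Split $C$ according to whether $u$ equals a given discontinuity of $\sigma$ or lies in a given complementary interval. The pieces are relatively closed or open in $C$, and $\sigma\circ u$ is continuous on each.
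\end{proof}

\subsection{Variable Lebesgue spaces}

See \cite{CF13} for the general theory. Our standing assumption gives $\np{h}\le\np{1}\|h\|_\infty$, so convergence in $L^\infty$ implies convergence in $\Lp$. In particular, a linear space approximates all bounded functions once it approximates all indicator functions. The definition of the norm gives
\begin{align}
\mu_\lambda(E)\le1\quad&\Longrightarrow\quad\np{\id_E}\le1/\lambda,\label{eq:small}\\
\mu_\lambda(\{|h|\ge1\})>1\quad&\Longrightarrow\quad\np{h}\ge1/\lambda.\label{eq:large}
\end{align}

The sets $\Omega_j:=\{x\in\Omega:|x|\le j,\ p(x)\le j\}$ increase to $\Omega$ and have finite $\mu_\lambda$-measure. So if $\mu_\lambda(\Omega)=\infty$, their differences give a sequence of disjoint bounded sets whose measures are finite and exceed any prescribed sequence.

The next lemma explains Definition \ref{def:types}.

\begin{lemma}\label{lem:types}
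\begin{enumerate}
\item If $p$ is of type I or II, the closure of $\cO$ in $\Lp(\Omega)$ contains $L^\infty(\Omega)$.
\item If $p$ is of type III, there are $\lambda\ge1$ and a sign function $f$ such that $\np{f-g}\ge1/\lambda$ for every measurable $g$ with $\{g>0\}$ constructible. If $p$ is radial, so is $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $\lambda$ from $\mu_\lambda$ and $S_n^\lambda$.

(1) Fix $\lambda$ and a measurable $A\subset\Omega$, and let $S_m=\emptyset$. The restriction of $\mu$ to $S_n$ is locally finite on the open set $\Omega\setminus S_{n+1}$, so it is outer regular there. For $n<m$ choose an open set $U_n\subset\Omega\setminus S_{n+1}$ which contains $A\cap S_n\setminus S_{n+1}$ and satisfies $\mu((S_n\cap U_n)\setminus A)\le2^{-n-1}$. The sets $S_n\cap U_n$ are disjoint, and the indicator of each is $\id_{U_n}-\id_{U_n\setminus S_n}\in\cO$. Their union $C$ contains $A$, and $\mu(C\setminus A)\le1$. By \eqref{eq:small}, $\np{\id_A-\id_C}\le1/\lambda$. Now let $\lambda\to\infty$.

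(2) Fix $\lambda$ such that no $S_n$ is empty. Let $T_1,T_2,\dots$ list the sets $S_n\cap B$ of infinite $\mu$-measure, with $B$ a rational ball. Choose $j_1<j_2<\cdots$ so that $\mu(T_k\cap\Omega_{j_{i+1}}\setminus\Omega_{j_i})\ge1$ whenever $k\le i$. Put
\[
A:=\bigcup_{i\text{ even}}\big(\Omega_{j_{i+1}}\setminus\Omega_{j_i}\big),\qquad f:=2\,\id_A-1.
\]
Then $T_k\cap A$ and $T_k\setminus A$ have infinite measure for every $k$, and $A$ is radial if $p$ is.

Suppose that $\mu(A\triangle C)<\infty$ for a Boolean combination $C$ of open sets $U_1,\dots,U_m$. Given $x\in S_{n+1}$, take a rational ball $B\ni x$ contained in every $U_i$ that contains $x$. Then $S_n\cap B$ is one of the $T_k$, so it meets both $C$ and its complement. Hence it contains a point $y$ with $\id_C(y)\ne\id_C(x)$. This point lies in every $U_i$ that contains $x$, and therefore in at least one more. Starting in $S_{m+1}$ and repeating this step, we find a point in $m+1$ of the $m$ sets, which is absurd.

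Thus $\mu(A\triangle C)=\infty$ for every constructible $C$. Since $|f-g|\ge1$ on $\Omega\cap(A\triangle\{g>0\})$, the claim follows from \eqref{eq:large}.
\end{proof}

\subsection{Sign patterns}

We use the standard bound on the faces of a hyperplane arrangement. For $n\ge D\ge1$, the number of sign vectors in $\{-1,0,1\}^n$ attained by $n$ affine functions on $\R^D$ is at most
\begin{equation}\label{eq:count}
\sum_{i\le D}2^i\binom ni\le\Big(\frac{2en}{D}\Big)^D.
\end{equation}
Indeed, adding one function at a time shows that the maximal number $\nu(n,D)$ satisfies $\nu(n,D)\le \nu(n-1,D)+2\nu(n-1,D-1)$. Oscillating functions, in contrast, produce all patterns equally often.

\begin{lemma}\label{lem:weyl}
Let $P$ be an absolutely continuous probability measure on $\R^d$. Let $\phi_1,\dots,\phi_M$ be real analytic on $\R^d$, with $1,\phi_1,\dots,\phi_M$ linearly independent. Suppose that $\phi_{k,n}\to\phi_k$ in $C^2$ on compact sets as $n\to\infty$ along a sequence. Then the law under $P$ of $\big(\sgn\sin(n\phi_{k,n}(x))\big)_{k\le M}$ tends to the uniform law on $\{\pm1\}^M$.
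\end{lemma}

\begin{proof}
Let $a\in\Z^M\setminus\{0\}$, $\psi_n=\sum_k a_k\phi_{k,n}$ and $\psi=\sum_k a_k\phi_k$. Since $\psi$ is analytic and non-constant, the open set $\{\nabla\psi\ne0\}$ has full measure. If $\rho$ is smooth with compact support in this set, one integration by parts gives $\int e^{in\psi_n}\rho\,dx=O(1/n)$. Such $\rho$ are dense in $L^1$, so $\int e^{in\psi_n}\,dP\to0$. By Weyl's criterion, the law of $(n\phi_{k,n})_k$ modulo $2\pi$ tends weakly to Haar measure. The $2^M$ sign cells have equal Haar measure and null boundaries.
\end{proof}

\section{Universal approximation in function spaces}\label{sec:UA}

\subsection{Indicator functions}

For $t\in[0,1)$ let $t_1,t_2,\dots$ be its binary digits, in the expansion with infinitely many zeros. Fix an increasing homeomorphism $s:\R\to(0,1)$ with $s(t)=t$ on $[\frac14,\frac34]$, and set
\begin{equation}\label{eq:sigma}
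\sigma_*(t):=\sum_{n\ge1}c_n\,s(t)_n,\qquad c_n:=2^{-2^n}.
\end{equation}
Thus $\sigma_*$ moves the $n$-th digit of $s(t)$ to position $2^n$. Since $c_n>\sum_{k>n}c_k$, it is strictly increasing. It is also bounded, so $\sigma_*\in\cR$.

\begin{prop}\label{prop:exact}
For every open $U\subset\R^d$ we have $\id_U\in H^3_{\sigma_*}$. For every $G_\delta$ set $G\subset\R^d$ we have $\id_G\in H^4_{\sigma_*}$. The hidden layers have widths $(d,4,2)$ and $(d,4,2,2)$, respectively.
\end{prop}

\begin{proof}
\emph{Step 1: reading digits.} Let $(q_m)$ be a finite or infinite sequence of integers with $q_1\ge4$ and $q_{m+1}\ge q_m+2$, and let $w=\sum_m2^{-q_m}$. Suppose that $t\in[\frac12,\frac34)$ has $t_{q_m-1}=0$ for all $m$. Adding $w$ changes the pair of digits $(t_{q_m-1},t_{q_m})$ from $(0,0)$ to $(0,1)$, or from $(0,1)$ to $(1,0)$. It changes no other digit. Hence
\begin{equation}\label{eq:mask}
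\sigma_*(t+w)-\sigma_*(t)=\sum_mc_{q_m}+\sum_m\kappa_{q_m}t_{q_m},\qquad
\kappa_q:=c_{q-1}-2c_q=\sum_{2^{q-1}<j<2^q}2^{-j}.
\end{equation}
Taking the single position $q_1=4$ and $t=\frac9{16}-v$, we obtain a test for zero:
\begin{equation}\label{eq:zero}
\sigma_*(\tfrac58-v)-\sigma_*(\tfrac9{16}-v)=c_4+\kappa_4\,\id_{\{0\}}(v),\qquad 0\le v\le\tfrac1{16}.
\end{equation}

\emph{Step 2: encoding the input.} The set $\{2^n-2^{n'}:n,n'\ge1\}$ has density zero in $\Z$. So we can choose integers $o_1,\dots,o_d\ge0$ such that the numbers $o_i+2^n$, for $i\le d$ and $n\ge1$, are all distinct. Let $\cP$ be the set of these numbers. Both $\cP$ and $\cP-\cP$ have density zero. The function
\[
\xi(x):=\sum_{i=1}^d2^{-o_i}\sigma_*(x_i)\in[0,1)
\]
has digit $s(x_i)_n$ in position $o_i+2^n$, and zeros outside $\cP$.

A \emph{cylinder of order $R\geq1$} is a set $\{x:\lfloor2^R\xi(x)\rfloor=a\}$, where $a$ is an integer with $0\le a<2^R$. Any two cylinders are nested or disjoint. The cylinder of order $R$ containing a given $x$ has diameter tending to zero as $R\to\infty$, because it fixes more and more digits of every $s(x_i)$. Therefore each open set is a countable disjoint union of cylinders: for each of its points, take the cylinder of least order that contains the point and lies in the set.

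\emph{Step 3: testing countably many cylinders.} Let $Q_m=\{\lfloor2^{R_m}\xi\rfloor=a_m\}$ be a finite or infinite sequence of cylinders, with repetitions allowed. Choose $q_1=4$, and then $q_m>q_{m-1}+R_{m-1}+2$ such that both $q_m+\cP$ and the window
\[
W_m:=\{q_m-1,q_m,\dots,q_m+R_m\}
\]
are disjoint from $q_{m'}+\cP$ for every $m'<m$. This is possible because the excluded values have density zero. Note that $W_m$ also misses $q_{m'}+\cP$ for $m'>m$.

Let $w=\sum_m2^{-q_m}$ and $z=\frac12+w\,\xi(x)$. The shifted copies of $\xi(x)$ occupy disjoint positions, so no carries occur in this product. The digits of $z$ in $W_m$ are two zeros followed by the first $R_m$ digits of $\xi(x)$. They spell the integer $N_m=\lfloor2^{R_m}\xi(x)\rfloor$. For $j=0,1$ put
\[
y^{(j)}:=\sum_m(2^{R_m}-a_m-j)\,2^{-q_m-R_m}.
\]
Adding $y^{(j)}$ replaces $N_m$ by $N_m+2^{R_m}-a_m-j$, which lies in $[0,2^{R_m+1})$. So $z+y^{(j)}$ lies in $[\frac12,\frac34)$, its digit in position $q_m-1$ is zero, and its digit in position $q_m$ is $1$ exactly when $N_m\ge a_m+j$. Two applications of \eqref{eq:mask} give
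\begin{equation}\label{eq:v}
v(x):=\sum_{j=0}^1(-1)^j\Big(\sigma_*(z+y^{(j)}+w)-\sigma_*(z+y^{(j)})\Big)=\sum_m\kappa_{q_m}\id_{Q_m}(x).
\end{equation}
Here $v\in H^2_{\sigma_*}$ and $0\le v\le2^{-8}$.

\emph{Step 4: open sets.} If the $Q_m$ partition $U$, then $U=\{v\ne0\}$. By \eqref{eq:zero}, $\id_U\in H^3_{\sigma_*}$.

\emph{Step 5: $G_\delta$ sets.} Write $G=\bigcap_kU_k$ with $U_k$ open and decreasing. Partition each $U_k$ into cylinders, and list all of these in one sequence $(Q_m)$. Then $x\in G$ if and only if $x\in Q_m$ for infinitely many $m$. By the formula for $\kappa_q$, this happens if and only if $v(x)$ is not a dyadic rational. Consider
\[
T:=\sigma_*(\tfrac12+v)+\sigma_*(\tfrac12-v)-\sum_nc_n\in H^3_{\sigma_*}.
\]
If $v$ is not dyadic, the numbers $\frac12\pm v$ have complementary digits, and $T=0$. If $\frac12+v$ has its last nonzero digit in position $k$, then $T=c_k-\sum_{n>k}c_n\in(0,\frac14)$. So $G=\{T=0\}$, and we apply \eqref{eq:zero} to $T/4$.
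\end{proof}

For open sets, the dense set of jumps of $\sigma_*$ can be traded for one more layer.

\begin{prop}\label{prop:one}
For each $d$ there is $\sigma_\circ\in\cR$ with a single discontinuity such that $\cO\subset H^4_{\sigma_\circ}$.
\end{prop}

\begin{proof}
Let $(B_m)$ list the rational balls, and let $\beta_m:\R^d\to[0,1]$ be continuous and positive exactly on $B_m$. Extend the digit functions of the Cantor set to continuous functions $\delta_m:[-1,1]\to[0,1]$, so that $(\delta_m(\theta))_m$ takes every value in $\{0,1\}^\N$. The function
\[
F(y,\theta):=\sum_{m\geq1}2^{-m}\delta_m(\theta)\beta_m(y)
\]
is continuous on $[-1,1]^{d+1}$, with values in $[0,1]$. Every open subset of $(-1,1)^d$ equals $\{F(\cdot,\theta)>0\}$ for some $\theta$. By Kolmogorov's superposition theorem \cite{Kol57}, there are continuous univariate functions with
\[
F(y,\theta)=\sum_{q=0}^{2d+2}\Phi_q\Big(\phi_{q0}(\theta)+\sum_{i=1}^d\phi_{qi}(y_i)\Big).
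\]
Each of them is used only on a compact interval.

Choose a compactly supported $\chi:[0,\infty)\to\R$, continuous on $(0,\infty)$, with $\chi(0)=1$ and $\chi=0$ on $(0,1]$. We also require that $\chi$ agree with translates of the $\Phi_q$ and $\phi_{qi}$ on disjoint intervals. Let $\sigma_\circ(t)=\frac12\tanh t+\chi(|t|)$. Then
\[
\sigma_\circ(t)-\sigma_\circ(-t)=\tanh t,\qquad\sigma_\circ(t)+\sigma_\circ(-t)=2\chi(|t|).
\]
Given an open $U$, choose $\theta$ for the image of $U$ under $y_i=\tanh x_i$. Four successive layers compute the $y_i$, the $\phi_{qi}(y_i)$, the value $F(y,\theta)$, and finally $\chi(F(y,\theta))=1-\id_U(x)$.
\end{proof}

\subsection{Negative results for two hidden layers}

A \emph{classifier of complexity $N$} is a function
\[
h=\Psi(\sgn u_1,\dots,\sgn u_N),\qquad\Psi:\{-1,0,1\}^N\to\{\pm1\},
\]
where the $u_i$ are ridge sums with $N$ common directions. It is a \emph{$\sigma$-classifier} if all $u_i\in H^1_\sigma$. We will find finite configurations of points on which a classifier has few possible patterns.

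\begin{prop}\label{prop:two}
Let $d\ge2$ and $N\ge1$. There is $\varepsilon_N>0$ with the following property. For every absolutely continuous probability measure $P$ on $\R^d$ there is a sign function $f$ such that $P(f\ne h)>\varepsilon_N$ for all classifiers $h$ of complexity $N$.
\end{prop}

\begin{proof}
Choose an integer $Q\ge N$ so large that $(2eQ/N)^{N^2Q^{N-1}}\le2^{M}/4$, where $M=Q^N$. Put $\varepsilon_N=1/(8M)$. Suppose that the claim fails for $P$. Then for each $n$, the function $f_n(x)=\sgn\sin(ne^{-|x|^2})$ satisfies $P(f_n\ne h_n)\le\varepsilon_N$ for some classifier $h_n$ of complexity $N$.

Let $v_{j,n}$ be a unit vector orthogonal to the $j$-th direction of $h_n$. Along a subsequence, $v_{j,n}\to v_j$ for all $j$. Choose $\tau>0$ so that translations of length at most $\tau$ change the density of $P$ by at most $\varepsilon_N$ in $L^1$. For $k\in\{0,\dots,Q-1\}^N$ put
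\[
\gamma_{k,n}:=\tau\sum_{j=1}^Nk_j(2Q)^{-j}v_{j,n}.
\]
These vectors have length at most $\tau$. Their limits $\gamma_k$ are distinct, since the first term in which two of the sums differ outweighs all later ones. With probability at least $1-2M\varepsilon_N=\frac34$,
\begin{equation}\label{eq:agree}
f_n(x+\gamma_{k,n})=h_n(x+\gamma_{k,n})\quad\text{for all }k.
\end{equation}

A ridge function in the $j$-th direction of $h_n$, evaluated at $x+\gamma_{k,n}$, does not depend on $k_j$. So each vector $(u_i(x+\gamma_{k,n}))_k$ lies in a subspace of $\R^M$ of dimension at most $NQ^{N-1}$ which does not depend on $x$. By \eqref{eq:count} and the choice of $Q$, the right-hand side of \eqref{eq:agree} takes at most $2^M/4$ patterns as $x$ varies.

The functions $1$ and $e^{-|x+\gamma_k|^2}$ are linearly independent. By Lemma \ref{lem:weyl}, the pattern on the left-hand side is asymptotically uniform. So \eqref{eq:agree} has probability at most $\frac14+o(1)$, a contradiction.
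\end{proof}

On the line there are no orthogonal directions. We use instead the fact that all networks share one activation function, and compare several networks with each other.

\begin{prop}\label{prop:line}
Let $d=1$ and $\sigma\in\cR$. There is a sign function $f$ on $(0,\infty)$ such that $|\{x>0:f(x)\ne h(x)\}|>1$ for every $\sigma$-classifier $h$.
\end{prop}

\begin{proof}
Let $\Gamma$ be the group of maps $x\mapsto ax+b$ with $a>0$. Its subgroups are solvable, hence amenable as discrete groups. By F\o lner's criterion \cite{Fol55}, for every finite $S\subset\Gamma$ there is a nonempty finite subset $F$ of the group generated by $S$ with $|SF|\le2|F|$.

For every $\sigma$-classifier there are $N$ and $\ell=(\ell_1,\dots,\ell_N)\in\Gamma^N$ such that it has the form $\Psi(\sgn u_1,\dots,\sgn u_N)$, with each $u_i$ a linear combination of $1$ and the functions $\sigma(\pm\ell_jx)$. We call $\ell$ a \emph{frame} of the classifier.

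Let $\cX$ be the complete metric space of sign functions on $(0,\infty)$, with distance $\int|f-f'|e^{-x}dx$. For $V\subset\Gamma^N$, let $\cX(V)$ consist of those $f$ which agree, outside a set of measure at most $1$, with a classifier that has a frame in $V$. By Baire's theorem it suffices to show that $\cX(\Gamma^N)$ is meager for each $N$. Suppose that it is not.

\emph{Step 1: localization.} Let $O$ be the union of the open sets $V$ for which $\cX(V)$ is meager. Countably many of them cover $O$, so $\cX(O)$ is meager. Thus $\Theta:=\Gamma^N\setminus O$ is closed and nonempty. Moreover, $\cX(V)$ is non-meager for every nonempty relatively open $V\subset\Theta$.

\emph{Step 2: a stable configuration.} Fix $K\ge4$ with $(eNK/2)^4\le2^K/4$. A point $\bl\in\Theta^K$ consists of $KN$ elements $\ell^k_j$ of $\Gamma$. Each group word $\omega$ in $KN$ letters defines a continuous map $\bl\mapsto\omega(\bl)\in\Gamma$. The set where two given words agree is closed, so its boundary in $\Theta^K$ is nowhere dense. By Baire's theorem, some $\bl^*\in\Theta^K$ lies in none of these countably many boundaries. Any two words which agree at $\bl^*$ then agree near $\bl^*$.

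By F\o lner's criterion there are words $\omega_1,\dots,\omega_M$ such that, at $\bl=\bl^*$,
\begin{equation}\label{eq:folner}
\text{the }\omega_r(\bl)\text{ are distinct, and the products }\ell^k_j\,\omega_r(\bl)\text{ take at most }2M\text{ values}.
\end{equation}
Both properties persist on a product $\mathcal V=V_1\times\dots\times V_K$ of compact neighborhoods, in $\Theta$, of the components of $\bl^*$. Let $a>0$ be a lower bound for the slopes of the $\omega_r(\bl)$ on $\mathcal V$.

\emph{Step 3: choosing targets.} By Step 1, the closure of each $\cX(V_k)$ contains a ball. Hence there is $T>0$ such that, for each $k$, every sign function on $(T,\infty)$ extends to an element of that closure. Choose an interval $I$ of length $8KM/a$ and a number $T'$ such that $\omega_r(\bl)I\subset(T,T')$ for all $r$ and all $\bl\in\mathcal V$. Put
\[
f_{k,n}(x):=\sgn\sin\big(n(1+x^2)^{-k}\big),\qquad 1\le k\le K.
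\]
There is a classifier $h_{k,n}$ with a frame in $V_k$ which agrees with $f_{k,n}$ on $(T,T')$ outside a set of measure at most $2$. For each $n$, these $K$ frames form a point $\bl_n\in\mathcal V$. Along a subsequence, $\bl_n\to\bl_\infty\in\mathcal V$. For $x\in I$ outside a set of measure at most $2KM/a=|I|/4$,
\begin{equation}\label{eq:agree2}
f_{k,n}(\omega_r(\bl_n)x)=h_{k,n}(\omega_r(\bl_n)x)\quad\text{for all }k,r.
\end{equation}

\emph{Step 4: counting.} Fix $n$. The right-hand side of \eqref{eq:agree2} is determined by the signs of $NKM$ fixed affine functions of the numbers $\sigma(\pm\ell^k_j\omega_r(\bl_n)x)$. By \eqref{eq:folner}, these are at most $4M$ different functions of $x$. By \eqref{eq:count}, the right-hand side takes at most $(eNK/2)^{4M}\le2^{KM}/4$ patterns as $x$ varies.

The rational function $(1+(\omega_r(\bl_\infty)x)^2)^{-k}$ has exactly one pole in the upper half-plane. It has order $k$ and lies at $\omega_r(\bl_\infty)^{-1}(i)$. These $M$ points are distinct by \eqref{eq:folner}, so the $KM$ functions and $1$ are linearly independent. By Lemma \ref{lem:weyl}, for $x$ uniform in $I$ the pattern on the left of \eqref{eq:agree2} is asymptotically uniform. So \eqref{eq:agree2} holds with probability at most $\frac14+o(1)$, contradicting Step 3.
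\end{proof}

\subsection{Negative results for three hidden layers}

Here $d\ge2$, and $d\omega$ is normalized surface measure on the unit sphere $\mathbb S$. The \emph{spherical mean} of $g$ is the radial function
\[
\cM g(x):=\int_{\mathbb S}g(|x|\omega)\,d\omega.
\]

\begin{prop}\label{prop:means}
If $g\in H^3_\cR$, then $\cM g$ lies in the closure of $\cO$ in $L^\infty(\R^d)$.
\end{prop}

Let $\cT$ be the set of bounded Borel functions $F$ on $\R^d$ for which $r\mapsto F(r\,\cdot)$ is continuous from $(0,\infty)$ to $L^1(\mathbb S)$. It contains the bounded continuous functions. It is closed under sums, products, uniform limits and composition with Lipschitz functions.

Call a set \emph{spherically open} if it differs by a null set from $\{F>0\}$, for some $F\in\cT$ with $0\le F\le1$. Open sets are spherically open. The class is closed under finite intersections, by taking products, and under countable unions, by taking $\sum_k2^{-k}F_k$. The key point is that it also contains certain sets which may be closed and nowhere dense.

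\begin{lemma}\label{lem:level}
Every level set $Z=\{u=t\}$ of a ridge sum $u$ is spherically open.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_N$ be unit vectors orthogonal to the respective directions of $u$. For $\tau\in[0,1]^N$ and $I\subset\{1,\dots,N\}$ write $\tau_I=\sum_{j\in I}\tau_jv_j$. Define
\[
F(x):=\int_{[0,1]^N}\prod_{I\ne\emptyset}\id_Z(x+\tau_I)\,d\tau.
\]

The difference along $\tau_jv_j$ annihilates the $j$-th term of $u$, so $\sum_I(-1)^{|I|}u(x+\tau_I)=0$. If $x+\tau_I\in Z$ for all $I\ne\emptyset$, it follows that $x\in Z$. Hence $\{F>0\}\subset Z$.

Conversely, suppose that a bounded set $Z'\subset Z\cap\{F=0\}$ has positive measure. The function $\tau\mapsto|\bigcap_I(Z'-\tau_I)|$ is continuous and positive at $0$. By Fubini's theorem $\int_{Z'}F>0$, which is impossible. So $Z=\{F>0\}$ up to a null set.

It remains to show that $F\in\cT$. We have
\[
\int_{\mathbb S}|F(r'\omega)-F(r\omega)|\,d\omega\le\sum_{I\ne\emptyset}\int_{\mathbb S}\int_{[0,1]^N}|\id_Z(r'\omega+\tau_I)-\id_Z(r\omega+\tau_I)|\,d\tau\,d\omega.
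\]
In each term, pick $j\in I$ and freeze all coordinates of $\tau$ except $\tau_j$. By dominated convergence, it suffices to prove that for Borel $h:\R^d\to[0,1]$, a unit vector $v$ and $r>0$,
\begin{equation}\label{eq:trace}
\int_{\mathbb S}\int_0^1|h(r'\omega+\theta v)-h(r\omega+\theta v)|\,d\theta\,d\omega\longrightarrow0\quad\text{as }r'\to r.
\end{equation}

This is clear for continuous $h$. The map $(\omega,\theta)\mapsto r\omega+\theta v$ is at most two-to-one, and its Jacobian is a constant multiple of $r^{d-1}|\omega\cdot v|$. So for Borel $\psi$ with $|\psi|\le1$, and for $\eta>0$,
\[
\int_{\mathbb S}\int_0^1|\psi(r\omega+\theta v)|\,d\theta\,d\omega\le\int_{\{|\omega\cdot v|\le\eta\}}d\omega+\frac{C_d}{\eta\,r^{d-1}}\|\psi\|_{L^1(B(0,r+1))}.
\]
The first term tends to zero with $\eta$. Apply this at radii near $r$ to $\psi=h-\tilde h$, where $\tilde h:\R^d\to[0,1]$ is continuous and close to $h$ in $L^1(B(0,r+2))$. This gives \eqref{eq:trace}.
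\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:means}]
We first show that $\{v>t\}$ is spherically open for all $v\in H^2_\cR$ and $t\in\R$. Write $v=\alpha_0+\sum_i\alpha_i\sigma_i(u_i)$ with $u_i\in H^1_\cR$ and $\sigma_i\in\cR$. Let $D$ be the countable set of all discontinuities of the $\sigma_i$. Let $Y$ be the set of full measure at whose points all $u_i$ are continuous. For $x\in Y$ put
\[
Z_x:=\bigcap_{i:\,u_i(x)\in D}\{y:u_i(y)=u_i(x)\},
\]
where an empty intersection is $\R^d$. Each term $\sigma_i(u_i)$ is either constant on $Z_x$ or continuous at $x$. So if $v(x)>t$, there is a rational ball $B\ni x$ with $B\cap Z_x\subset\{v>t\}$. Only countably many sets $B\cap Z_x$ occur, and they are spherically open by Lemma \ref{lem:level}. Their union lies between $Y\cap\{v>t\}$ and $\{v>t\}$, which proves the claim. Applied to $-v$, it also covers $\{v<t\}$.

Now approximate the activation functions in the third layer of $g$ by step functions. This shows that $g$ is a uniform limit of linear combinations of indicators of spherically open sets. It therefore suffices to treat one such indicator. A null set meets almost every sphere in a null set, so we may assume that the set is $\{F>0\}$ with $0\le F\in\cT$. Then
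\[
m:=\cM\id_{\{F>0\}}=\sup_n\cM\big(\min(1,nF)\big)
\]
is a supremum of continuous functions on $\R^d\setminus\{0\}$. So the sets $\{x\ne0:m(x)>k/n\}$ are open. The average of their indicators over $k=1,\dots,n$ is within $1/n$ of $m$.
\end{proof}

\begin{remark}
For $d=1$ cylinders are intervals, so the function \eqref{eq:v} itself belongs to $\cR$. Hence $H^2_\cR$ contains $\cO$, and $H^3_\cR$ is dense in $L^\infty(\R)$. This is why the lower bounds for $H^L_\cR$ require $d\ge2$, and why Proposition \ref{prop:line} must use a fixed activation function.
\end{remark}

\section{Approximation in variable Lebesgue spaces}\label{sec:var}

\subsection{Case I: Exponentially integrable exponent function}

\begin{theorem}\label{thm:I}
The following conditions are equivalent.
\begin{enumerate}
\item The exponent is of type I.
\item Every $\sigma\in\cR$ with different limits at $+\infty$ and $-\infty$ is universal at depth $1$.
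\item Some continuous $\sigma\in\cR$ is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{$1\Rightarrow2$}. We follow Cybenko \cite{Cyb89}. Since every $\lambda^p$ is integrable, dominated convergence shows that a uniformly bounded sequence which converges almost everywhere also converges in $\Lp(\Omega)$. Let $\Lambda$ be a continuous functional vanishing on $H^1_\sigma$. Then $\nu(A):=\Lambda(\id_{A\cap\Omega})$ is a finite signed measure. Letting $n\to\infty$ in $\sigma(n(w\cdot x+b))$, we see that $\nu$ vanishes on all open half-spaces. So its one-dimensional projections vanish, and hence so does its Fourier transform. Thus $\nu=0$, and $\Lambda$ vanishes on $L^\infty(\Omega)$. The Hahn--Banach theorem gives (2).

\underline{$2\Rightarrow3$}. Take $\sigma=\tanh$.

\underline{$3\Rightarrow1$}. Let $\sigma$ be continuous, and suppose that $\mu_\lambda(\Omega)=\infty$. Choose disjoint bounded sets $E_N\subset\Omega$ with $8<\mu_\lambda(E_N)<\infty$, and let $P_N$ be the normalized restriction of $\mu_\lambda$ to $E_N$. Let $\mathcal K_N$ be the set of networks with at most $N$ neurons and all parameters bounded by $N$. It is compact in $C(\overline{E_N})$.

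Write $\hat g$ for $g$ truncated to $[-1,1]$. Since $\sgn\sin(nx_1)\to0$ weakly in $L^2(P_N)$, compactness gives a sign function $f_N$ with $\int f_N\hat g\,dP_N\le\frac12$ for all $g\in\mathcal K_N$. The function $|f_N-\hat g|=1-f_N\hat g$ is at most $2$ and has mean at least $\frac12$. Hence
\[
P_N\big(|f_N-g|\ge\tfrac14\big)\ge P_N\big(|f_N-\hat g|\ge\tfrac14\big)\ge\tfrac18.
\]
Let $f=f_N$ on $E_N$ and $f=1$ elsewhere. Every network $g$ lies in some $\mathcal K_N$, so \eqref{eq:large} gives $\np{f-g}\ge1/(4\lambda)$.
\end{proof}

\subsection{Case II: Exponent function with a terminating derivation}

\begin{theorem}\label{thm:II}
\begin{enumerate}
\item If $p$ is of type I or II, then $\sigma_*$ is universal at depth $3$, and $\sigma_\circ$ is universal at depth $4$.
\item If $d\ge2$ and $p$ is not of type I, some sign function is at positive distance from $H^2_\cR$.
\item If $\Omega$ is an unbounded interval and $\sigma\in\cR$, some sign function is at distance at least $1$ from $H^1_\sigma\cup H^2_\sigma$.
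\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemma \ref{lem:types}(1) and Propositions \ref{prop:exact} and \ref{prop:one}.

For the other parts, suppose that a sign function $f$ satisfies $\mu_\lambda(f\ne h)>1$ for every classifier $h$. We claim that $\np{f-g}\ge1/\lambda$ for every network $g$ with one or two hidden layers. If there are two, uniform approximation lets us assume that the activation functions of the second layer are step functions. In both cases $h=2\,\id_{\{g>0\}}-1$ is then a classifier, and $|f-g|\ge1$ wherever $f\ne h$. The claim follows from \eqref{eq:large}. If the first layer uses only $\sigma$, the hypothesis is needed only for $\sigma$-classifiers.

For (2), fix $\lambda$ with $\mu_\lambda(\Omega)=\infty$. Choose disjoint sets $E_N\subset\Omega$ with $1/\varepsilon_N<\mu_\lambda(E_N)<\infty$. On $E_N$, let $f$ be the function given by Proposition \ref{prop:two} for complexity $N$ and the normalized restriction of $\mu_\lambda$ to $E_N$. Let $f=1$ elsewhere. Then $\mu_\lambda(f\ne h)>1$ for every classifier.

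For (3), a translation and possibly a reflection allow us to assume that $(0,\infty)\subset\Omega$. Take $\lambda=1$ and the function of Proposition \ref{prop:line}, extended by $1$.
\end{proof}

\subsection{Case III: General exponent function}

\begin{theorem}\label{thm:III}
The function $\sigma_*$ is universal at depth $4$ for every exponent. If $p$ is of type III, no activation function with finitely many discontinuities is universal.
\end{theorem}

\begin{proof}
Every measurable set agrees almost everywhere with a $G_\delta$ set. By Proposition \ref{prop:exact}, $H^4_{\sigma_*}$ contains every simple function up to a null set, so it is dense in $L^\infty(\Omega)$. The second statement follows from Lemmas \ref{lem:finite} and \ref{lem:types}(2).
\end{proof}

We can now prove the results of Section \ref{sec:main}.

\begin{proof}[Proof of Theorem \ref{thm:C}]
Since $\cO\subset H^3_{\sigma_*}\subset H^3_\cR$, it suffices to show that $\dist(f,\cO)\le\np{f-g}$ for every $g\in H^3_\cR$. The exponent is constant on spheres, so Jensen's inequality on each sphere gives $\np{\cM h}\le\np{h}$ for all $h\in\Lp(\Omega)$. As $\cM f=f$, Proposition \ref{prop:means} yields
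\[
\dist(f,\cO)\le\np{f-\cM g}=\np{\cM(f-g)}\le\np{f-g}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:A} and \ref{thm:B}]
Theorem \ref{thm:A} and the upper bounds in Theorem \ref{thm:B} are contained in Theorems \ref{thm:I}, \ref{thm:II}(1) and \ref{thm:III}. Parts (2) and (3) of Theorem \ref{thm:II} give $\dep(p)\ge3$ for types II and III.

Finally, let $d\ge2$ and let $p$ be radial and of type III. If $g\in\cO$, then $\{g>0\}$ is constructible. So the radial sign function $f$ of Lemma \ref{lem:types}(2) satisfies $\dist(f,\cO)\ge1/\lambda$. By Theorem \ref{thm:C}, $\dist(f,H^3_\cR)\ge1/\lambda$, and hence $\dep(p)=4$.
\end{proof}

\begin{remark}
For $d\geq2$, the value $\dep(p)=4$ also holds for non-radial $p$ such that $p\ge p_0$ on some ball $B\subset\Omega$, where $p_0$ is of type III on $B$ and radial about its center. Indeed, $t^{p_0}\le1+t^p$ for $t\geq0$, so restriction from $\Lp(\Omega)$ to $L^{p_0(\cdot)}(B)$ is continuous.
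\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:D}]
(1) A bounded continuous function is a uniform limit of elements of $\cO\subset H^3_{\sigma_*}$. For the lower bound, take the type II exponent $p(x)=1+|x|$ on $\R^d$. Given a measurable $A$ and $\lambda\ge1$, choose a closed $C$ and an open $U$ with $C\subset A\subset U$ and $\mu_\lambda(U\setminus C)\le1$. By \eqref{eq:small}, a continuous function between $\id_C$ and $\id_U$ is within $1/\lambda$ of $\id_A$ in $\Lp$. So if $H^L_\sigma$ approximates all bounded continuous functions uniformly, then $\sigma$ is universal at depth $L$ for this exponent. Theorem \ref{thm:B} gives $L\ge3$.

(2) The density of $H^4_{\sigma_*}$ was shown in the proof of Theorem \ref{thm:III}. Suppose that $H^3_\cR$ were dense in $L^\infty(\Omega)$. It would then be dense in $L^\infty(B)$ for a ball $B$, which we may center at the origin. So it would approximate all bounded functions on $B$ for the type III exponent of Example \ref{ex:types}. This contradicts Theorem \ref{thm:B}.
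\end{proof}

\end{document}
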